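# Sharp Bounds for Approximating Homogeneous Polynomial Kernel SVMs using Stochastic Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Livni, Crammer and Globerson showed that the linear SVM, with ℓ_{2,∞} regularization in the multiclass case, is minimax against a stochastic adversary. We ask how closely an adversary acting in the input space can reproduce the same objective for the kernel ⟨x,x′⟩^k on ℝ^d. We measure the loss by a multiplicative distortion of the regularization parameter. For fixed k ≥ 2 and a fixed number L of classes, the least possible distortion has order d^{(⌊k/2⌋−1)/2}. It is therefore bounded up to degree three and polynomial in d from degree four on. Its supremum over d has order √(log L) for the quadratic kernel and √L for the cubic kernel. The lower bounds hold for arbitrary adversaries. The matching adversaries preserve the mean of the input. They keep the label when k is odd and change it with arbitrarily small probability when k is even. For two classes, the lower bound in d persists when only optimal values are compared, provided the adversary never lowers the loss.

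## 1 Introduction

A regularizer can often be explained as the price of guarding against perturbed data. For the hinge loss, Livni, Crammer and Globerson [7] gave such an explanation with a stochastic adversary. The adversary replaces each training point by a random point with the same mean, at expected distance σ. The worst expected loss of a linear classifier is then its ordinary loss plus σ times a norm of its weights. With two classes this is the SVM objective. With more classes the norm is the largest Euclidean norm of a weight vector, after centering.

SVMs are often used with kernels. The argument carries over if the adversary moves feature vectors, but a perturbed feature vector usually corresponds to no input. Section 4 of [7] raises the question of kernel classification with an adversary in the original space. Later work showed that the kernel norm gives an upper bound on the damage done by various input perturbations [1, 9, 11]. These bounds do not say how much of the norm the best possible input adversary can account for.

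Here we answer this for the homogeneous polynomial kernel of degree k. An adversary has distortion at most D if the loss it induces lies between the SVM objectives with parameters σ/D and σ.

Our first result is that, for fixed k ≥ 2 and a fixed number of classes, the optimal distortion has order d^{(⌊k/2⌋−1)/2}. The lower bound places no restriction on the adversary. The upper bound uses mean-preserving perturbations, together with rare label changes when k is even. The cubic case is the least expected. Bounding the expected distance in feature space gives distortion at least of order d there, yet a different adversary has distortion independent of d. To construct it we prove a dimension-free substitute for the spectral theorem for cubic forms.

We then determine how the two dimension-free cases depend on the number L of classes. The results are summarized below.

| degree | optimal distortion, L fixed | supremum over d |
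|---|---|---|
| k = 1 (from [7]) | 1 | 1 |
| k = 2 | Θ(1) | Θ(√(log L)) |
| k = 3 | Θ(1) | Θ(√L) |
| k ≥ 4 | Θ(d^{(⌊k/2⌋−1)/2}) | ∞ |

Finally, we show that asking for less does not help in the binary case. An adversary that never lowers the loss pays the same power of d even if it only has to match the optimal value of the SVM on balanced samples.

## 2 Problem Formulation

Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$ on $\mathbb R^d$. We identify $f\in\mathcal H_k$ with the symmetric tensor for which $f(x)=\langle f,x^{\otimes k}\rangle$. We write $\|\cdot\|$ for the Frobenius norm of tensors and matrices and $|x|$ for the Euclidean norm. With this norm, $\mathcal H_k$ is the reproducing kernel Hilbert space (RKHS) of $\langle x,x'\rangle^k$. Since symmetrization is an orthogonal projection, $\|fg\|\le\|f\|\|g\|$. The polynomial $|x|^2$ has norm $\sqrt d$.

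A classifier for $L\ge2$ classes is a tuple $F=(f_1,\dots,f_L)\in\mathcal H_k^L$. Its hinge loss and regularizer are
$$\ell(x,y;F)=\max_j\big[f_j(x)-f_y(x)+\mathbf 1\{j\ne y\}\big],\qquad R(F)=\min_{g\in\mathcal H_k}\max_j\|f_j-g\|.$$
Adding one function to all the $f_j$ does not change the loss. Minimizing the average loss plus $\sigma R(F)$ is therefore the kernel version of the ℓ_{2,∞} SVM of [7].

An *adversary* assigns to each labeled point $(x,y)$ a nonempty set $\mathcal S(x,y)$ of distributions of a labeled point $(\bar x,\bar y)$, with $\bar x\in\mathbb R^d$. It induces the robust loss
$$\psi(x,y;F)=\sup_{p\in\mathcal S(x,y)}E_p\,\ell(\bar x,\bar y;F).$$
It is *mean-preserving* if $E_p\bar x=x$ for every $p\in\mathcal S(x,y)$. Fix $\sigma>0$. The adversary has *distortion at most* $D\ge1$ if
$$\ell(x,y;F)+\frac\sigma D R(F)\le\psi(x,y;F)\le\ell(x,y;F)+\sigma R(F)\qquad\text{for all }x,y,F.\tag{1}$$
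Let $D_k(d,L)$ be the infimum of such $D$ over all adversaries. Eq. 12 of [7] says that $D_1(d,L)=1$.

We will also use
$$\ell^0(x,y;F)=\max_jf_j(x)-f_y(x),\qquad \operatorname{osc}F(x)=\max_jf_j(x)-\min_jf_j(x).$$
These satisfy
$$\ell^0\le\ell\le\ell^0+1,\qquad|\ell(x,y;F)-1|\le\operatorname{osc}F(x).\tag{2}$$
Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line. We set
$$\alpha_k=\frac{\lfloor k/2\rfloor-1}2=\frac{k-1}2-\frac{\lceil k/2\rceil}2 .$$

## 3 Bounding the distortion

Our main result gives the dependence on the dimension.

**Theorem 3.1.** *For all $k\ge2$, $d\ge1$ and $L\ge2$,*
$$c\,d^{\alpha_k}\le D_k(d,L)\le C\sqrt L\,d^{\alpha_k}.$$
*The upper bound is achieved by a mean-preserving adversary. For odd $k$ it never changes the label. For even $k$ it changes the label with probability at most any prescribed positive number.*

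Before turning to the proof, we explain the role of the labels. Let $k$ be even, and take $f_y=t|x|^k$ with $t>0$ and all other $f_j$ zero. A label-preserving adversary then has $\psi(x,y;F)\le1$, which contradicts Eq. 1 for large $t$. Label changes are thus necessary for Eq. 1. We will see that they can be dropped for binary samples with equally many points in each class.

### 3.1 Reduction to inequalities between polynomials

An adversary can only evaluate a polynomial at points. It therefore cannot charge much for a polynomial that is pointwise dominated by polynomials of small norm. We state this for adversaries that may treat a whole sample jointly. Write $\ell_P$ for the average loss on a sample $P$.

**Lemma 3.2.** *Let $\mathcal Q$ be a set of distributions of labeled points such that*
$$\ell_P(F)+\frac\sigma DR(F)\le\sup_{Q\in\mathcal Q}E_Q\,\ell(\bar x,\bar y;F)\le\ell_P(F)+\sigma R(F)\qquad\text{for all }F.\tag{3}$$
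*Let $0\ne T\in\mathcal H_k$. Let $H\in\mathcal H_k^L$ be a random tuple that vanishes at the points of $P$ and satisfies $|T(x)|\le E\operatorname{osc}H(x)$ for all $x$. Then $D\ge\|T\|/(4E\,R(H))$.*

*Proof.* Replace $F$ by $tF$, divide by $t$ and let $t\to\infty$. By Eq. 2, Eq. 3 then holds with $\ell^0$ in place of $\ell$. Since $\operatorname{osc}H=\ell^0(\cdot;H)+\ell^0(\cdot;-H)$, every $Q\in\mathcal Q$ satisfies $E_Q\operatorname{osc}H(\bar x)\le2\sigma R(H)$. The classifier $F=(T,0,\dots,0)$ has $R(F)=\|T\|/2$ and $0\le\ell^0(x,y;F)\le|T(x)|$. Hence
$$\frac{\sigma\|T\|}{2D}\le\sup_QE_Q|T(\bar x)|\le2\sigma E\,R(H).\qquad\square$$

Taking $P$ to be a single point at the origin gives lower bounds on $D_k(d,L)$. For any other sample we may use polynomials on the orthogonal complement of its span. Every lower bound drawn from Lemma 3.2 therefore also holds for joint adversaries on any fixed sample, with $d$ replaced by the codimension of that span.

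In the other direction, adversaries can be built from measures.

**Lemma 3.3.** *Suppose that for every $f\in\mathcal H_k$ with $\|f\|=1$ there is a finite measure $\nu_f$ on $\mathbb R^d$ with*
$$\int|f|\,d\nu_f\ge\frac1\Delta,\qquad\int\max_{j\le L}|h_j|\,d\nu_f\le\max_{j\le L}\|h_j\|\quad\text{for all }h_1,\dots,h_L\in\mathcal H_k.\tag{4}$$
*Then some mean-preserving adversary, treating labels as in Theorem 3.1, has distortion at most $4\Delta$.*

*Proof.* We may assume that $\nu_f$ is invariant under $u\mapsto-u$. By Eq. 4 its moments of order at most $k$ are finite.

Fix $(x,y)$, a unit $f$, a number $\theta\in(0,1)$ and a label $y'$, where $y'=y$ if $k$ is odd. For small $\varepsilon>0$ define $N$ by $2\varepsilon N^k=\theta\sigma$. Take the image of $\varepsilon\nu_f$ under $u\mapsto(x+Nu,y')$, and complete it to a distribution $p_\varepsilon$ by an atom at $(x,y)$. Under $p_\varepsilon$ the mean of $\bar x$ is $x$. For $h\in\mathcal H_k$,
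$$|h(x+Nu)-N^kh(u)|\le\|h\|\big[(|x|+N|u|)^k-N^k|u|^k\big],\tag{5}$$
and the integral of the bracket against $\varepsilon\nu_f$ tends to zero with $\varepsilon$.

Given a classifier $H$, translate it so that $\max_j\|h_j\|=R(H)$. Eqs. 2, 4 and 5 give
$$E_{p_\varepsilon}\ell(\bar x,\bar y;H)-\ell(x,y;H)\le\varepsilon\int\big[\operatorname{osc}H(x+Nu)+\operatorname{osc}H(x)\big]d\nu_f\le(\theta\sigma+o(1))R(H),$$
where $o(1)$ does not depend on $H$. Let $\mathcal S(x,y)$ consist of the distributions $p_\varepsilon$, for all $f,\theta,y'$, with $\varepsilon$ small enough that this factor is at most $\sigma$ and the moved mass is below the prescribed probability. The upper inequality in Eq. 1 follows.

For the lower inequality, let $\varepsilon\to0$ and then $\theta\to1$. Eqs. 2 and 5 give
$$\psi(x,y;F)\ge\ell(x,y;F)+\frac\sigma2\int\ell^0(u,y';F)\,d\nu_f(u).\tag{6}$$
If $R(F)>0$, choose $j$ with $\|f_j-f_y\|\ge R(F)$ and let $f=(f_j-f_y)/\|f_j-f_y\|$. The positive or the negative part of $f$ has integral at least $1/(2\Delta)$. Take $y'=y$ in the first case and $y'=j$ in the second. For odd $k$ the first case always holds, by symmetry. The last term of Eq. 6 is then at least $\sigma R(F)/(4\Delta)$. □

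When $L=2$ we can instead keep $y'=y$ and average Eq. 6 over the two labels. This collects both parts of $f$. So on every balanced binary sample, a label-preserving adversary satisfies the sample average of Eq. 1 with $D=4\Delta$.

### 3.2 The lower bound

We need a polynomial whose values are small compared with its norm. The following is a standard random construction [4].

**Lemma 3.4.** *Let $d\ge k$ and $n=\lfloor d/k\rfloor$, and let $x^{(1)},\dots,x^{(k)}$ be disjoint blocks of $n$ coordinates. For some choice of signs, the polynomial*
$$T_0(x)=\sum_{i_1,\dots,i_k\le n}\pm\,x^{(1)}_{i_1}\cdots x^{(k)}_{i_k}$$
*satisfies $|T_0(x)|\le\beta\|T_0\||x|^k$ and $|\nabla T_0(x)|\le k\beta\|T_0\||x|^{k-1}$, where $\beta=Cd^{-(k-1)/2}$.*

*Proof.* We have $\|T_0\|^2=n^k/k!$. Choose the signs independently at random. At $k$ fixed unit vectors, the multilinear form exceeds $t$ in absolute value with probability at most $2e^{-t^2/2}$. Take a union bound over $k$-tuples from a $1/(2k)$-net of the sphere of size at most $(4k+1)^n$. For some signs the form is at most $C\sqrt n$ on the net, and hence at most twice that on all unit vectors. Both inequalities follow. □

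*Proof of the lower bound in Theorem 3.1.* Since $D\ge1$, we may assume $d\ge k$. For even $k$ let $h(x)=|x|^k$. For odd $k$ let $h(x)=\sqrt{\pi/2}\,|x|^{k-1}\langle\gamma,x\rangle$, where $\gamma$ is a standard Gaussian vector. In both cases $E|h(x)|=|x|^k$ and $E\|h\|\le Cd^{\lceil k/2\rceil/2}$. Lemma 3.2, with $T=T_0$ and $H=\beta\|T_0\|(h,0,\dots,0)$, gives
$$D\ge c\,\beta^{-1}d^{-\lceil k/2\rceil/2}\ge c\,d^{\alpha_k}.\qquad\square$$

The direct kernel version of the adversary in [7] is much worse than this bound. It keeps the label and the mean, and requires $E\|\bar x^{\otimes k}-x^{\otimes k}\|\le\sigma'$ for some budget $\sigma'$. At $(x,y)=(0,2)$, the classifiers $(tx_1^k,0,\dots,0)$ with $t\to\infty$ show that Eq. 1 forces $\sigma'\le\sigma$. The classifier $(T_0,0,\dots,0)$ then has $\psi\le1+\sigma\beta\|T_0\|$, so $D\ge c\,d^{(k-1)/2}$.

### 3.3 The upper bound

If $v_1,\dots,v_d$ is an orthonormal eigenbasis of a quadratic form $f$, then $\sum_if(v_i)^2=\|f\|^2$. For every other quadratic form $h$ we have $\sum_ih(v_i)^2\le\|h\|^2$. The next result extends this to higher degrees. For cubics it loses only a constant.

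**Theorem 3.5.** *Let $k\ge2$. For every $f\in\mathcal H_k$ with $\|f\|=1$ there is a finite measure $\mu$ on $\mathbb R^d$ such that*
$$\int f^2d\mu\ge c\,d^{-2\alpha_k},\qquad\int h^2d\mu\le\|h\|^2\quad\text{for all }h\in\mathcal H_k.$$

This implies the upper bound in Theorem 3.1. Put $d\nu_f=|f|\,d\mu/(L\int f^2d\mu)^{1/2}$. By Cauchy–Schwarz and $\max_jh_j^2\le\sum_jh_j^2$, Eq. 4 holds with $\Delta=C\sqrt L\,d^{\alpha_k}$, and Lemma 3.3 applies.

To construct $\mu$ we draw a Gaussian point and add a second Gaussian, whose covariance follows the Hessian of $f$ at that point. We need some notation. For $h\in\mathcal H_m$, let $h[v^j]\in\mathcal H_{m-j}$ be the tensor $h$ contracted with $j$ copies of $v$. For $m\ge1$, let $\rho_h$ be the positive semidefinite matrix with $v^\top\rho_hv=\|h[v]\|^2$. Its trace is $\|h\|^2$.

**Lemma 3.6.** *Let $z\sim N(0,\Sigma)$ with $\|\Sigma\|\le1$. Let $h\in\mathcal H_m$, $1\le m\le k$ and $0\le j\le m$. Then:*

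*(a) $E\|h[z^j]\|^2\le C\|h\|^2$.*

*(b) $E\|h[z^j]-Eh[z^j]\|^2\le C\operatorname{tr}(\Sigma\rho_h)$, and $Eh[z^j]=0$ for odd $j$.*

*(c) If $\Sigma=\tau I$, then $E\|h[z^j]\|^2\ge\tau^j\|h\|^2$.*

*Proof.* Wick's formula writes $E\langle h[z^j],h[z^j]\rangle$ as a sum over pairings of the $2j$ copies of $z$. Consider a pairing in which $r$ pairs join the two factors. Its contribution is the squared norm of the tensor obtained by contracting $h$ with $(j-r)/2$ copies of $\Sigma$ and applying $\Sigma^{1/2}$ to $r$ further indices. Since $\|\Sigma\|\le1$, none of these operations increases the norm. This gives (a).

The pairings with $r=0$ add up to $\|Eh[z^j]\|^2$. If $r\ge1$, perform one application of $\Sigma^{1/2}$ first. The result has squared norm $\operatorname{tr}(\Sigma\rho_h)$, which gives (b). For (c), keep one pairing with $r=j$. □

**Lemma 3.7.** *Let $g\sim N(0,\Gamma)$ and, given $g$, let $z\sim N(0,\Sigma(g))$, where $\|\Gamma\|\le1$ and $\|\Sigma(g)\|\le1$. Let $X=g+tz$, with $t$ independent and uniform on $[0,1]$. For $h\in\mathcal H_m$ and $m\le k$:*

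*(a) $E\,h(X)^2\le C\|h\|^2$.*

*(b) If $m$ is odd, $E\,h(X)^2\le C\operatorname{tr}\big((\Gamma+E\Sigma(g))\rho_h\big)$.*

*(c) If $m\ge2$, $E\,h(X)^2\ge c\,E\langle h[g^{m-2}],\Sigma(g)\rangle^2$.*

*Proof.* Expand
$$h(X)=\sum_{i=0}^m\binom mi t^{m-i}\,h[g^i](z).$$
Applying Lemma 3.6(a) to $z$ and then to $g$ bounds each term and proves (a).

Now let $m$ be odd. Write $h[g^i]=\bar h+\tilde h$, where $\bar h=Eh[g^i]$. Lemma 3.6(a) for $z$ and Lemma 3.6(b) for $g$ give $E\tilde h(z)^2\le C\operatorname{tr}(\Gamma\rho_h)$. If $i$ is odd, then $\bar h=0$. If $i$ is even, then $\bar h$ is a fixed polynomial of odd degree, and Lemma 3.6(b) for $z$ gives
$$E\bar h(z)^2\le C\operatorname{tr}\big(E\Sigma(g)\,\rho_{\bar h}\big).$$
Moreover $\|\bar h[v]\|^2\le E\|(h[v])[g^i]\|^2\le C\|h[v]\|^2$, so $\rho_{\bar h}\preceq C\rho_h$. This proves (b).

By equivalence of norms, a univariate polynomial $q(t)=\sum_{j\le k}q_jt^j$ satisfies
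$$\int_0^1q(t)^2dt\ge c\max_jq_j^2.\tag{7}$$
Apply this to the coefficient of $t^2$ in $h(X)$, which is $\binom m2z^\top h[g^{m-2}]z$. Jensen's inequality in $z$ then gives (c). □

For a symmetric matrix $A=A_+-A_-$, let $A^\sharp$ be whichever of the positive semidefinite parts $A_+,A_-$ has the larger norm, with ties going to $A_+$. Then
$$0\preceq A^\sharp\preceq(A^2)^{1/2},\qquad|\langle A,A^\sharp\rangle|=\|A^\sharp\|^2\ge\tfrac12\|A\|^2.\tag{8}$$

*Proof of Theorem 3.5.* Since $\mu$ can be rescaled, it suffices to obtain $\int h^2d\mu\le C\|h\|^2$.

**Even $k$.** In Lemma 3.7 take $\Gamma=I/\sqrt d$, $A=f[g^{k-2}]$ and $\Sigma(g)=A^\sharp/\|A\|$, with $\Sigma(g)=0$ if $A=0$. Let $\mu$ be the law of $X$. Part (a) gives the upper bound. Part (c), Eq. 8 and Lemma 3.6(c) give
$$\int f^2d\mu\ge c\,E\|A\|^2\ge c\,d^{-(k-2)/2}.$$

**The case $k=3$.** We add up one measure for each dyadic scale of dimensions. Lemma 3.7(b) will show that the number of scales costs nothing.

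Choose coordinates in which $\rho=\rho_f$ is diagonal, with entries $r_1\ge\dots\ge r_d$ summing to one. The polynomial $f$ does not depend on coordinates with $r_i=0$, and restriction to a subspace does not increase norms. We may therefore assume $r_d>0$.

For $0\le a\le\log_2d$, let $P_a$ project onto the coordinates $2^a\le i<2^{a+1}$, and let $Q_a$ project onto the coordinates $i\ge2^a$. Define
$$\lambda_a=\sum_{b\ge a}2^{(b-a)/2}\,r_{2^b}.$$
Since the $r_i$ decrease, $\sum_b2^br_{2^b}\le2$. Also $r_i/\lambda_a\le2^{-(b-a)/2}$ when $2^b\le i<2^{b+1}$ and $a\le b$. Summing geometric series gives
$$\sum_a2^a\lambda_a\le7,\qquad\sum_a\lambda_a^{-1/2}\,Q_a\rho^{1/2}\preceq7I.\tag{9}$$

Let $\gamma_a\sim N(0,P_a)$ and set
$$g_a=2^{-a/4}\gamma_a,\qquad A_a=Q_af[\gamma_a]Q_a,\qquad\Sigma_a=\frac{A_a^\sharp}{(\|A_a\|^2+2^a\lambda_a)^{1/2}}.$$
The covariance of $g_a$ is $\Gamma_a=2^{-a/2}P_a$. Both $\Gamma_a$ and $\Sigma_a$ have norm at most one. Let $X_a$ be the corresponding random point of Lemma 3.7, and put
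$$\mu=\sum_a2^{a/2}\operatorname{law}(X_a).$$

We first bound $\int h^2d\mu$. Symmetry of $f$ gives $\sum_if[e_i]^2=\rho$, so
$$EA_a^2=\sum_{2^a\le i<2^{a+1}}Q_af[e_i]Q_af[e_i]Q_a\preceq Q_a\rho.$$
Every random symmetric matrix $B$ satisfies $(EB)^2\preceq EB^2$, and the matrix square root is monotone. Applying this to $B=(A_a^2)^{1/2}$ and using Eq. 8, we get $EA_a^\sharp\preceq Q_a\rho^{1/2}$. Eq. 9 now yields
$$\sum_a2^{a/2}(\Gamma_a+E\Sigma_a)\preceq8I.$$
The total mass of $\mu$ is at most $4\sqrt d$. Lemma 3.7(b) and (a) therefore give, for $h\in\mathcal H_m$ and with constants depending only on $m$,
$$\int h^2d\mu\le C\|h\|^2\ \ (m\text{ odd}),\qquad\int h^2d\mu\le C\sqrt d\,\|h\|^2\ \ (m\text{ even}).\tag{10}$$

We next bound $\int f^2d\mu$. Let $\tau=\sum_aE\|A_a\|^2$. This sum contains every term $f_{ijl}^2$ with $i\le\min(j,l)$, so $\tau\ge1/3$. Since $\Sigma_a=Q_a\Sigma_aQ_a$, we have $2^{a/2}\langle f[g_a],\Sigma_a\rangle^2=\langle A_a,\Sigma_a\rangle^2$. Lemma 3.7(c), Eq. 8, Cauchy–Schwarz and Eq. 9 give
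$$\int f^2d\mu\ge c\sum_aE\frac{\|A_a\|^4}{\|A_a\|^2+2^a\lambda_a}\ge c\,\frac{\tau^2}{\tau+7}.$$
The right side is at least a positive constant.

**Odd $k\ge5$.** For each cubic $q$, the previous case provides a measure $\mu_q$ that satisfies Eq. 10 and $\int q^2d\mu_q\ge c\|q\|^2$. By Eq. 10, the measure built for one unit cubic also works, with a smaller $c$, for all nearby unit cubics. A finite net thus makes the choice $q\mapsto\mu_q$ measurable.

Draw $g\sim N(0,I/\sqrt d)$ and put $q=f[g^{k-3}]$. Distribute $u$ according to $\mu_q$, take $t$ uniform on $[0,1]$, and let $\mu$ be the resulting measure of $g+tu$. For $h\in\mathcal H_k$,
$$\int h^2d\mu\le C\sum_{m=0}^kE\int h[g^{k-m}](u)^2\,d\mu_q(u).$$
The terms with odd $m$ are at most $C\|h\|^2$, by Eq. 10 and Lemma 3.6(a). For even $m$ the exponent $k-m$ is odd, so Lemma 3.6(b) gives $E\|h[g^{k-m}]\|^2\le C\|h\|^2/\sqrt d$. This cancels the factor $\sqrt d$ in Eq. 10.

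Finally, the coefficient of $t^3$ in $f(g+tu)$ is $\binom k3q(u)$. Eq. 7 and Lemma 3.6(c) give
$$\int f^2d\mu\ge c\,E\|q\|^2\ge c\,d^{-(k-3)/2}.\qquad\square$$

This completes the proof of Theorem 3.1.

### 3.4 Extension to many classes

Quadratic and cubic kernels behave alike in Theorem 3.1. The number of classes separates them.

**Theorem 3.8.** *For all $d\ge1$ and $L\ge2$,*
$$c\sqrt{\min(d,\log L)}\le D_2(d,L)\le C\sqrt{\min(d,\log L)},$$
$$c\sqrt{\min(L,\log d)}\le D_3(d,L)\le C\sqrt L.$$
*The upper bounds are achieved by adversaries of the kind described in Theorem 3.1.*

*Proof.* **Quadratic lower bound.** Let $n=\min(d,\lceil\log L\rceil)$ and $T(x)=\sum_{i\le n}x_i^2$. Let $h_L=0$ and $h_j(x)=\langle\gamma_j,x\rangle^2$ for $j<L$, where the $\gamma_j$ are independent standard Gaussians on the first $n$ coordinates. The usual estimates for Gaussian maxima give
$$E\operatorname{osc}H(x)\ge c\,T(x)\log L,\qquad E\,R(H)\le E\max_j|\gamma_j|^2\le C(n+\log L)\le C\log L.$$
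After rescaling $H$, Lemma 3.2 gives $D\ge c\|T\|=c\sqrt n$.

**Quadratic upper bound.** Let $f(x)=x^\top Ax$ with $\|A\|=1$. A unit mass at a unit eigenvector whose eigenvalue is largest in absolute value satisfies Eq. 4 with $\Delta=\sqrt d$.

For the other bound let $z\sim N(0,A^\sharp)$. By Eq. 8, $E|f(z)|\ge1/2$. Put $s=\lceil\log L\rceil$, which we may assume is at most $d$. Write $z=z'+z''$, where $z'$ is the component along the top $s$ eigenvectors of $A^\sharp$. Then $E|z'|^2\le\sqrt s$. The covariance of $z''$ has Frobenius norm at most one and operator norm at most $s^{-1/2}$. For symmetric $B_j$ with $\|B_j\|\le1$,
$$|z^\top B_jz|\le2|z'|^2+z''^\top B_j^2z''+|z''^\top B_jz''|.$$
Each of the $2L$ forms in $z''$ can be written as $\gamma^\top M\gamma$, with $\gamma$ standard Gaussian, $|\operatorname{tr}M|\le1$ and $\|M\|\le s^{-1/2}$. The Hanson–Wright inequality [10] gives
$$\Pr\big(|\gamma^\top M\gamma-\operatorname{tr}M|>t\|M\|\big)\le2e^{-ct}\qquad(t\ge1).$$
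A union bound yields $E\max_j|z^\top B_jz|\le C\sqrt s$. The law of $z$, divided by $C\sqrt s$, therefore satisfies Eq. 4 with $\Delta=2C\sqrt s$.

**Cubic bounds.** The upper bound is part of Theorem 3.1. For the lower bound we show that many classes prevent the adversary from using many scales at once.

We may assume $d\ge64$. Let $M\le L-1$ be the largest integer for which $\mathbb R^d$ contains disjoint coordinate blocks of sizes $n_a=64^a$, $1\le a\le M$. Then $M\ge c\min(L,\log d)$. Write $x_a$ for block $a$ of $x$, and put $u_a=|x_a|^3/n_a$. On each block take the cubic of Lemma 3.4, normalized to norm one. Their sum $T$ satisfies
$$\|T\|=\sqrt M,\qquad|T(x)|\le C\sum_au_a.$$

Let $\xi_a$ be a uniformly random sign vector on block $a$. For $a\le b$ define
$$h_{ab}(x)=\frac{|x_b|^2\langle\xi_a,x_a\rangle}{\sqrt{n_an_b}}.$$
Then $\|h_{ab}\|\le1$, and Khintchine's inequality gives
$$E|h_{ab}(x)|\ge c\,(n_b/n_a)^{1/6}u_b^{2/3}u_a^{1/3}\ge c\,2^{b-a}\min(u_a,u_b).$$
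Independently choose $J=j$ with probability $2^{-j-1}$, for $j\ge0$. Let $H$ list the polynomials $h_{a,a+J}$ for $1\le a\le M-J$, padded with zeros to length $L$. Then $R(H)\le1$. At least one entry of $H$ is zero, so
$$E\operatorname{osc}H(x)\ge c\sum_{j=0}^{M-1}\max_a\min(u_a,u_{a+j})\ge\frac c2\sum_au_a.$$
For the last step, let $a^*$ maximize $u_a$. Each $u_a$ equals $\min(u_a,u_{a^*})$, and at most two indices lie at any given distance from $a^*$. Lemma 3.2, applied to a constant multiple of $H$, gives $D\ge c\sqrt M$. □

### 3.5 Extension to optimal values

Eq. 1 compares two objectives at every classifier, including classifiers that no learner would choose. The equivalence stated in Theorem 3.1 of [7] concerns only optimal values and optimal solutions. We now show that, in the binary case, the optimal values alone force our lower bound.

For a sample $P$, let $\psi_P$ be the average robust loss, and put
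$$V_\sigma(P)=\min_F\,[\ell_P(F)+\sigma R(F)],\qquad V_{\mathcal S}(P)=\inf_F\psi_P(F).$$

**Theorem 3.9.** *Let $L=2$, $k\ge2$ and $D\ge1$. Suppose an adversary satisfies $\psi\ge\ell$ everywhere, and*
$$V_{\sigma/D}(P)\le V_{\mathcal S}(P)\le V_\sigma(P)$$
*for every sample $P$ with equally many points in the two classes. Then $D\ge c\,d^{\alpha_k}$. Conversely, some mean-preserving and label-preserving adversary meets these conditions with $D=C\,d^{\alpha_k}$.*

The condition $\psi\ge\ell$ holds whenever the adversary may leave a point unchanged.

*Proof.* The converse follows from Theorem 3.5 and the remark after Lemma 3.3. For the lower bound, use labels $\pm1$ and write $f=f_1-f_2$. Then $\ell(x,y;f)=(1-yf(x))_+$ and $R=\|f\|/2$. We abbreviate a labeled point by $z$.

**Step 1: from optimal values to individual losses.** Any sample $P$ can be balanced by adding $(0,-y)$ for each of its points $(x,y)$. At the origin $\psi\ge\ell=1$. The upper inequality for the enlarged sample therefore gives
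$$\inf_f\psi_P(f)\le\ell_P(g)+\sigma\|g\|\qquad\text{for all }P\text{ and }g.\tag{11}$$
Fix $g$ with $\sigma\|g\|\le1/2$, and let $b(z)=\ell(z;g)+\sigma\|g\|$. We claim that a single $f$ satisfies $\psi(z;f)\le b(z)$ for all $z$.

Let $Z$ be a finite set of labeled points and $\eta>0$. Consider
$$K=\{v\in\mathbb R^Z:\ \text{some }f\text{ has }\psi(z;f)<v_z\text{ for all }z\in Z\}.$$
This set is open, convex and closed upward, and it is nonempty by Eq. 11. Suppose it does not contain $b+\eta$. Separation gives a probability vector $\pi$ with $\pi\cdot v\ge\pi\cdot b+\eta$ on $K$. Choose a sample on $Z$ whose frequencies $\pi'$ are positive and satisfy $\pi'\ge(1-\delta)\pi$. Its robust value is at least $(1-\delta)(\pi\cdot b+\eta)$. For small $\delta$ this exceeds $\pi'\cdot b$, contradicting Eq. 11.

Thus the sets $\{f:\psi(z;f)\le b(z)+\eta\}$, over all $z$ and $\eta>0$, have the finite intersection property. They are closed by Fatou's lemma. Some finite intersection is bounded, because $\psi\ge\ell$ and we can use both labels at finitely many points that determine $f$. Compactness proves the claim.

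For this $f$ we have $\ell(z;f)\le\ell(z;g)+1/2$ for all $z$. Scaling $x$ to infinity, with either label, shows that $f(x)$ lies between $0$ and $g(x)$. If $g(x)\neq0$, choosing the label and scale so that $yg(x)=1$ shows that $|f(x)|\ge|g(x)|/2$. It follows that $\ell(z;g)\le2\ell(z;f)$ for all $z$, so $\psi(z;g)\le2\psi(z;f)$. We conclude that
$$\psi(z;g)\le2\ell(z;g)+2\sigma\|g\|\qquad\text{whenever }\sigma\|g\|\le1/2.\tag{12}$$
Suppose $h(x)=0$. Apply Eq. 12 to $\pm h$, scaled to norm $1/(2\sigma)$, and use $|h|\le\ell(\cdot;h)+\ell(\cdot;-h)$. This gives
$$E_p|h(\bar x)|\le12\sigma\|h\|\qquad\text{for all }p\in\mathcal S(x,y).\tag{13}$$

**Step 2: a classifier with small robust loss.** We may assume $d\ge k$. Let $T$ be the positive multiple of $T_0$ with $\sigma\|T\|=1/2$, and consider a labeled point with $T(x)=y$. Put $e=x/|x|$ and write $\bar x=te+u$ with $u\perp e$.

The polynomial $g(\bar x)=T(e)t^k$ satisfies $g(x)=y$ and $\|g\|=|T(e)|\le\min(1,\beta)\|T\|$. By Eq. 12, $\psi(x,y;g)\le\beta$. By Lemma 3.4,
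$$|T(\bar x)-g(\bar x)|\le k\beta\|T\|\,|\bar x|^{k-1}|u|.$$
Let $\gamma$ be a standard Gaussian vector. For odd $k$,
$$|\bar x|^{k-1}|u|=\sqrt{\pi/2}\;E_\gamma\big||\bar x|^{k-1}\langle\gamma,u\rangle\big|.$$
For even $k$,
$$|\bar x|^{k-1}|u|\le\sqrt{\pi/2}\;E_\gamma\big||\bar x|^{k-2}\,t\,\langle\gamma,u\rangle\big|+|\bar x|^{k-2}|u|^2.$$
The polynomials on the right belong to $\mathcal H_k$, vanish at $\bar x=x$, and have expected norm at most $d^{\lceil k/2\rceil/2}$. Since the hinge is 1-Lipschitz, Eq. 13 gives
$$\psi(x,y;T)\le\beta+C\beta\,d^{\lceil k/2\rceil/2}\le C\,d^{-\alpha_k}.\tag{14}$$

**Step 3: a sample with large SVM value.** For each $v\in\{\pm1\}^d$ with $T_0(v)\ne0$, put into $P$ exactly $T_0(v)^2$ copies of
$$\big(v/|T(v)|^{1/k},\ \operatorname{sign}T(v)\big).$$
Negating the first block of coordinates exchanges the classes, so $P$ is balanced. Every point has $T(x)=y$, so Eq. 14 gives $V_{\mathcal S}(P)\le Cd^{-\alpha_k}$.

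For uniform $v$, a multilinear monomial of degree $k$ is orthogonal to every other monomial of degree $k$. Hence $E_v[T(v)f(v)]=k!\,\langle T,f\rangle$ for all $f\in\mathcal H_k$. The average of $yf(x)$ over $P$ is therefore
$$\frac{E_v[T(v)f(v)]}{E_v[T(v)^2]}=\frac{\langle T,f\rangle}{\|T\|^2}\le\frac{\|f\|}{\|T\|}.$$
Writing $r=\|f\|/\|T\|$, we obtain
$$V_{\sigma/D}(P)\ge\min_{r\ge0}\Big[(1-r)_++\frac r{4D}\Big]=\frac1{4D}.$$
So $1/(4D)\le Cd^{-\alpha_k}$. □

### 3.6 Extension to other losses and kernels

**Corollary 3.10.** *Theorems 3.1 and 3.8 also hold for the multiclass log-loss. Their lower bounds for degree $k$ hold for every kernel $\sum_jb_j\langle x,x'\rangle^j$ on $\mathbb R^d$ with all $b_j\ge0$ and $b_k>0$, such as $(1+\langle x,x'\rangle)^k$.*

*Proof.* The proofs of these theorems use the loss only through Eq. 2. The log-loss satisfies Eq. 2 with $\log L$ in place of $1$. The RKHS of the given kernel contains $\mathcal H_k$ as a closed subspace, with its norm multiplied by $b_k^{-1/2}$. By orthogonal projection, the center in the definition of $R$ can be taken in this subspace. Restricting Eq. 1 to it therefore only rescales $\sigma$. □

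## 4 Related Work

The closest work is [7], from which we take the pointwise stochastic adversary, the mean constraint and the multiclass regularizer. Xu, Caramanis and Mannor [14] had earlier derived the binary SVM, on non-separable data, from a deterministic adversary with a shared budget. Their equivalence extends to kernels when the perturbations act on feature vectors. Mean-preserving perturbations also appear as martingale constraints in [6], where they lead to Tikhonov regularization.

Several papers relate input perturbations to the kernel norm by an inequality. Shafieezadeh-Abadeh, Kuhn and Mohajerin Esfahani [11] bound Wasserstein-robust learning by a problem lifted to feature space. Wu, Hu and Gu [13] and Ribeiro et al. [9] use feature perturbations to bound adversarial training. Bietti et al. [1] use input perturbations to obtain lower bounds on an RKHS norm. Cranko et al. [2] and Yadav et al. [15] regularize kernel machines through Lipschitz constants or gradients instead. These works analyze particular perturbation sets. We know of no published bound on the best factor over all adversaries. Robustness in maximum mean discrepancy [12] gives a different penalty, the RKHS norm of the loss function.

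Some of our tools are familiar. Sending a small mass far away, as in Lemma 3.3, is the usual way to approach a worst case under a first-moment budget [8]. Lemma 3.4 is an estimate of Kahane–Salem–Zygmund type [4]. Reducing a tensor to a matrix by random contraction is used in polynomial optimization, for example by Khot and Naor [5]. The separation argument in Theorem 3.9 follows Fan, Glicksberg and Hoffman [3].

## 5 Discussion

We have measured how much of the adversarial interpretation of SVM survives for homogeneous polynomial kernels. With a fixed number of classes it survives, up to a constant, through degree three. From degree four on, every adversary loses a factor of order $d^{(\lfloor k/2\rfloor-1)/2}$, and a mean-preserving adversary, with rare label changes in even degree, loses no more. The obstruction is that a polynomial of large norm can be pointwise dominated by polynomials of small norm.

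Our results compare objectives and optimal values. They do not rule out an adversary with very different values that happens to select the same classifier. Our adversaries also use unbounded perturbations, as that of [7] does.

Two quantitative questions remain. For $k\ge3$ we have not found the joint dependence on $d$ and $L$ in every regime, and our bounds can differ by a factor of order up to $\sqrt L$. For inhomogeneous polynomial kernels we have only lower bounds.
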